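# Exact Persistence Asymptotics for Fractional Brownian Motion: A Stability Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Molchan showed in 1999 that fractional Brownian motion with Hurst index $H$ stays below a fixed level until time $T$ with probability $T^{H-1+o(1)}$. Later work reduced the uncertainty to powers of $\log T$. We prove that for every $H\in(0,1)$ this probability equals $c_HT^{H-1}(1+O(T^{-\kappa}))$, with $c_H,\kappa>0$. We also give an integral test that determines exactly which monotone moving barriers preserve the order $T^{H-1}$. Finally, we construct the process conditioned never to cross the barrier, and the fractional meander.

Our starting point comes from private and online learning. Block and Shetty studied how a uniformly small change in the mean of a Gaussian process changes the law of its minimizer, and obtained a bound that is multiplicative up to an additive error. For nonnegatively correlated processes we prove a bound of this kind that has no additive error and applies to each scale separately.

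## 1 Introduction

How likely is a random process to stay on one side of a barrier for a long time? Such *persistence* probabilities arise in the study of fluctuating interfaces, Burgers turbulence and random polynomials (Bray et al., 2013; Aurzada and Simon, 2015). For Markov processes, renewal and spectral methods often give exact asymptotics. Without the Markov property, even the exponent is rarely known.

The basic non-Markov example is fractional Brownian motion $B$ with Hurst index $H\in(0,1)$. Let
$$p(T)=\mathbb P\big(B(t)\le 1\text{ for all }t\in[0,T]\big).$$
For $H=1/2$, the reflection principle gives $p(T)\sim\sqrt{2/(\pi T)}$. For general $H$, Molchan (1999) proved that $p(T)=T^{H-1}e^{O(\sqrt{\log T})}$. Aurzada (2011) reduced the error to a power of $\log T$. Aurzada, Guillotin-Plantard and Pène (2018) obtained upper bounds of order $T^{H-1}$ for a range of processes with stationary increments, but their lower bound for $p(T)$ still loses a logarithmic factor. To our knowledge, it has remained open for $H\ne1/2$ whether $T^{1-H}p(T)$ stays between two positive constants, and whether it converges.

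The obstacle is a question of stability. Stationarity of the increments gives exact formulas for certain averages of persistence probabilities over barriers. To extract a single barrier from such an average, one must show that moving the barrier changes a very small probability by only a bounded *factor*.

This is the type of guarantee required in differential privacy. In their work on oracle-efficient learning, Block and Shetty (2025) give such a guarantee for the probability that a given point minimizes a Gaussian process. Persistence is the event that the origin approximately maximizes $B$, so their viewpoint applies here. We develop it to prove the following for every $H\in(0,1)$.

- The quantity $T^{1-H}p(T)$ converges to a positive constant at a polynomial rate (Theorem 1). We also obtain exact asymptotics in discrete time, and for the density of the maximum near zero (Corollary 1).
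- A monotone barrier $f$ preserves the order $T^{H-1}$ if and only if $\int_1^\infty|f(t)|t^{-1-H}dt<\infty$ (Theorem 2).
- The conditioned process converges, both on fixed time intervals and after rescaling (Theorem 3).

Section 2 fixes notation and Section 3 states the results. Section 4 proves the stability bound and derives Theorem 1. Further related work is in Appendix A, and the remaining proofs are in Appendices B–D.

## 2 Prerequisite Notions and Summable Barriers

### 2.1 Notions from the Theory of Gaussian Processes

Fractional Brownian motion is the continuous centered Gaussian process with $B(0)=0$ and $\mathbb E(B(t)-B(s))^2=|t-s|^{2H}$. We write $M[a,b]=\max_{a\le t\le b}B(t)$.

**Logarithmic time.** The Lamperti transform $U(u)=e^{-Hu}B(e^u)$, $u\in\mathbb R$, is stationary with covariance
$$r(u)=\tfrac12\Big[e^{-H|u|}+e^{H|u|}\big(1-(1-e^{-|u|})^{2H}\big)\Big].$$
With $h=\min(H,1-H)$, this formula gives
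$$0<r(u)\le\tfrac32e^{-h|u|},\qquad \mathbb E(U(u)-U(v))^2\le C|u-v|^{2H}.\tag{1}$$
The spectral density of $U$ is positive (Appendix C), so its finite-dimensional marginals are nondegenerate.

For $J\subset\mathbb R$ and $g:J\to\mathbb R$, define
$$Z_J(g)=\mathbb P(U\le g\text{ on }J),\qquad Z_L=Z_{[0,L]},\qquad q(L)=Z_L(0).$$
Let $\nu_{a,b}=\mathbb P(\,\cdot\mid U\le0\text{ on }[a,b])$ and $\mathcal F_k=\sigma(U(u):u\le k)$. We always take $L=\log T$, so that $q(L)=\mathbb P(M[1,T]\le0)$.

**Three classical inequalities.** Let $X$ be a centered Gaussian vector.

- *Prékopa (1973).* The map $g\mapsto\log\mathbb P(X\le g)$ is concave.
- *Slepian (1962).* If all covariances are nonnegative, then $\mathbb P(X\le g\text{ on }J\cup J')\ge\mathbb P(X\le g\text{ on }J)\,\mathbb P(X\le g\text{ on }J')$.
- *Hargé (2004).* If $\mathcal K$ is a convex set of positive probability, $m=\mathbb E[X\mid X\in\mathcal K]$, and $\psi$ is convex, then
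$$\mathbb E[\psi(X-m)\mid X\in\mathcal K]\le\mathbb E\psi(X).\tag{2}$$

**Finite approximation.** Given $g:J\to\mathbb R$, choose increasing finite sets $S_n\subset J$ such that the graph of $g$ over $\bigcup_nS_n$ is dense in the whole graph. Since $U$ is continuous, the events $\{U\le g\text{ on }S_n\}$ decrease to $\{U\le g\text{ on }J\}$. One sequence can serve finitely many functions $g$.

If $Z_J(g)>0$, the conditional laws converge in total variation, and conditional means converge too. The three inequalities therefore pass to $U$. For (2) we use Fatou's lemma and monotone convergence, and we allow any $\psi$ that is an increasing limit of nonnegative convex functions of finitely many coordinates.

**Additional notation.** We set $I_j=[j,j+1)$ for $j\in\mathbb Z$. The constants $c,C>0$ depend only on $H$ and may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$.

### 2.2 Key Condition: Summability

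**Definition 1.** For $g:[0,\infty)\to\mathbb R$ and an integer $k\ge0$, let
$$\|g\|_k=\sum_{j\ge k}\sup_{I_j}|g|.$$
A *barrier* is a continuous function $f:[0,\infty)\to\mathbb R$ with $f(0)>0$. It is *summable* if $g(u)=e^{-Hu}f(e^u)$ satisfies $\|g\|_0<\infty$.

For example, every barrier with $|f(t)|=O(t^H/\log^2t)$ as $t\to\infty$ is summable. No smoothness is required. A monotone barrier is summable exactly when $\int_1^\infty|f(t)|t^{-1-H}dt<\infty$, by comparing the sum with the integral.

## 3 Main Results

### 3.1 Exact Asymptotics

**Theorem 1.** *For every $H\in(0,1)$ there are $c_H,c_H',\kappa\in(0,\infty)$ such that, as $T\to\infty$,*
$$p(T)=c_HT^{H-1}\big(1+O(T^{-\kappa})\big),\qquad \mathbb P(M[1,T]\le0)=c_H'T^{H-1}\big(1+O(T^{-\kappa})\big).$$

The second formula is half the probability that $B$ has no zero in $[1,T]$. Equation (7) below represents $c_H$ through limits of conditional probabilities. We do not obtain a closed form, and we do not optimize $\kappa$.

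**Corollary 1.**

*(a) Let $D(x)=\mathbb P(M[0,1]\le x)$, and let $D'$ be either one-sided derivative. As $x\downarrow0$,*
$$D(x)\sim c_Hx^{1/H-1},\qquad D'(x)\sim c_H(1/H-1)\,x^{1/H-2}.$$

*(b) There is $c_H''\in(0,\infty)$ such that $\mathbb P(B(1)\le0,\dots,B(n)\le0)\sim c_H''n^{H-1}$.*

Part (a) proves the power law for the density that scaling and perturbative arguments predict (see Delorme and Wiese, 2015). By time reversal, the probability in (b) is the probability that $B(n)$ is a record of the sequence $B(0),B(1),\dots$. The expected number of records up to time $n$ is therefore asymptotic to $c_H''n^H/H$.

### 3.2 Moving Barriers

**Theorem 2.** *Let $f$ be a barrier and let $p_f(T)=\mathbb P(B\le f\text{ on }[0,T])$.*

*(a) If $f$ is summable, then $T^{1-H}p_f(T)$ converges to a limit in $(0,\infty)$.*

*(b) If $f$ is monotone and not summable, then $T^{1-H}p_f(T)$ tends to $\infty$ when $f$ is nondecreasing, and to $0$ when $f$ is nonincreasing.*

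**Comparison to earlier work.** For Brownian motion, this integral test goes back to Uchiyama (1980). For general $H$, Aurzada and Baumgarten (2013) treat logarithmic barriers up to logarithmic factors. A change of measure, as in Aurzada and Dereich (2013), handles perturbations in the Cameron–Martin space at the cost of a factor $e^{O(\sqrt{\log T})}$. Losses of either size hide the transition in Theorem 2.

### 3.3 The Conditioned Process

**Theorem 3.**

*(a) Let $f$ be a summable barrier. There is a law on $C[0,\infty)$ to which the law of $B$ given $\{B\le f\text{ on }[0,T]\}$ converges as $T\to\infty$. The convergence is in total variation on each bounded time interval.*

*(b) The law of $(B(t))_{0\le t\le1}$ given $\{M[0,1]\le x\}$ converges weakly in $C[0,1]$ as $x\downarrow0$.*

Up to sign, the limit in (b) is the fractional analogue of the Brownian meander. Aurzada, Buck and Kilian (2020) proved convergence for a modified problem in which paths are penalized instead of killed.

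## 4 Analysis Techniques

We first prove the stability bound and use it to find the order of $q(L)$. We then show that distant scales are nearly independent under the conditioning, which yields the limit.

### 4.1 A Stability Bound Without Additive Error

Lemma 1 of Block and Shetty (2025) concerns a Gaussian process with expected supremum $w$ on a $\rho$-separated index set. It states that a sufficiently small change $\tau$ of the mean, in the uniform norm, multiplies the probability that a given point is the minimizer by at most
$$1+O\Big(\frac{\tau}{\rho^2}\big(w+\sqrt{\log(1/\delta)}\big)\Big),$$
up to an additive error $\delta$. Their idea is to absorb an arbitrary perturbation by shifting the process along its own covariance kernel.

For persistence, two features of this bound must change. We would need $\delta\ll T^{H-1}$, which brings back a logarithm. Also, the global width $w\asymp T^H$ is too large a price for moving the barrier near time $1$. The next lemma addresses both points. A lower bound on the covariances within each block takes the place of separation.

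**Lemma 1.** *Let $(X_s)_{s\in S}$ be a nondegenerate centered Gaussian vector whose covariance matrix $K$ has nonnegative entries. Put $Z(g)=\mathbb P(X\le g)$ and $\lambda=\nabla\log Z(g)$. Then $\lambda\ge0$ and*
$$\mathbb E[X\mid X\le g]=-K\lambda.\tag{3}$$
*Suppose that $I\subset S$ satisfies $K\ge\rho^2>0$ on $I\times I$, and that $g\ge-a$ on $I$ with $a\ge0$. Then, with $w=\mathbb E\max_{s\in I}|X_s|$,*
$$\lambda(I):=\sum_{s\in I}\lambda_s\le\frac{4w+a}{\rho^2}.$$

Moving the barrier by $\tau$ on $I$, while keeping it above $-a$, thus changes $\log Z$ by at most $\tau(4w+a)/\rho^2$. This holds however unlikely the constraints outside $I$ are.

*Proof.* Since $Z$ is nondecreasing in each coordinate, $\lambda\ge0$. Shifting along the covariance gives
$$Z(g+Kv)=\mathbb E\big[\mathbf 1\{X\le g\}\,e^{-\langle v,X\rangle-\langle v,Kv\rangle/2}\big].$$
Differentiating at $v=0$ proves (3).

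Because $K$ and $\lambda$ are nonnegative, the conditional mean is at most $-\rho^2\lambda(I)$ on $I$. By (2) and Markov's inequality, with conditional probability at least $1/2$,
$$X_s\le-\rho^2\lambda(I)+2w\quad\text{for all }s\in I.$$
Let $\tau=\rho^2\lambda(I)-2w-a$. If $\tau\le0$, we are done. Otherwise the last display shows that $Z(g-\tau\mathbf 1_I)\ge Z(g)/2$. On the other hand, concavity gives
$$\log Z(g-\tau\mathbf 1_I)\le\log Z(g)-\tau\lambda(I).$$
Hence $\tau\lambda(I)\le\log2$. Since $\tau\le\rho^2\lambda(I)$, we get $\tau\le\rho$. Finally $w\ge\rho\sqrt{2/\pi}$, so $\tau\le2w$. ∎

Applying Lemma 1 to $U$ on each unit interval gives the following, which is proved in Appendix B.

**Lemma 2.** *Let $J\subset\mathbb R$, $A\ge0$ and $g,g':J\to[-A,\infty)$.*

*(a) We have*
$$Z_J(g')\le Z_J(g)\exp\Big(C(1+A)\sum_j\sup_{J\cap I_j}|g-g'|\Big)$$
*whenever the sum is finite.*

*(b) Suppose $g\ge0$ and $Z_J(g)>0$. Then $m(u)=\mathbb E[U(u)\mid U\le g\text{ on }J]$ satisfies $|m(u)|\le C$ and $|m(u)-m(v)|\le C|u-v|^{H/2}$ for all $u,v\in\mathbb R$. Moreover, for $y\ge0$,*
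$$\mathbb P\Big(\max_{[0,1]}|B|\ge y\ \Big|\ U\le g\text{ on }J\Big)\le Ce^{-cy^2}.$$

*(c) There is $\ell=\ell(H)>0$ with the following property. Let $Q_i=[2\ell i,2\ell(i+1)]$. If $0\le g\le1$ on $[0,L]$, then*
$$\min\Big\{\log\frac{Z_L(g)}{q(L)},\ \log\frac{q(L)}{Z_L(-g)}\Big\}\ge c\sum_{i:\,Q_i\subset[0,L]}\inf_{Q_i}g.$$

Comparison with a large constant in (a) shows that $Z_J(g)>0$ whenever $J$ and $g$ are bounded. In particular, $\nu_{a,b}$ is well defined.

### 4.2 Removing the Logarithms

For an event $E$ and a function $g$ on $[0,\infty)$, define
$$R_L(E,g)=\frac{\mathbb P(E\cap\{U\le g\text{ on }[0,L]\})}{q(L)}.$$
For $x\in\mathbb R$, let $g_x(u)=xe^{-Hu}$ and $E_x=\{M[0,1]>x\}\in\mathcal F_0$. Then $\{U\le g_x\text{ on }[0,L]\}=\{M[1,T]\le x\}$, and $\|g_x\|_k\le C|x|e^{-Hk}$.

Put $\mu_H=\mathbb EM[0,1]$. Self-similarity and stationarity of the increments give $\mathbb EM[0,T]=\mu_HT^H$ and $\mathbb EM[1,T]=\mu_H(T-1)^H$. Also
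$$M[0,T]-M[1,T]=\int_{\mathbb R}\mathbf 1\{M[1,T]\le x<M[0,1]\}\,dx.$$
Taking expectations, we obtain for $T\ge1$
$$\mu_H\big(T^H-(T-1)^H\big)=q(L)\int_{\mathbb R}R_L(E_x,g_x)\,dx.\tag{4}$$
The use of increments of the expected maximum follows Molchan (1999) and Aurzada et al. (2018). Lemma 2 lets us control the integral in (4) without loss.

**Proposition 1.** *For all $L\ge0$, we have $q(L)\asymp e^{-(1-H)L}$.*

*Proof.* For $x\ge0$, parts (a) and (b) of Lemma 2 give
$$R_L(E_x,g_x)=\frac{Z_L(g_x)}{q(L)}\,\mathbb P(E_x\mid U\le g_x\text{ on }[0,L])\le Ce^{Cx-cx^2}.$$
For $x<0$, we have $R_L(E_x,g_x)\le\nu_{0,L}(B(1)\le x)\le Ce^{-cx^2}$. Therefore
$$R_L(E_x,g_x)\le Ce^{-cx^2}\quad\text{for all }x\in\mathbb R,\ L\ge0.\tag{5}$$
For $-1\le x<0$, the event $E_x$ is certain, and Lemma 2(a) gives $R_L(E_x,g_x)\ge c$. So the integral in (4) lies between two positive constants. The left side of (4) is of order $T^{H-1}$. ∎

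### 4.3 Decorrelation Across Scales

To obtain a limit, we show that constraints at late times have little effect at early times. The following lemma is proved in Appendix C.

**Lemma 3.** *There is $\varepsilon=\varepsilon(H)\in(0,1)$ with the following property. Let $a\le b$, $k\le k'\le k''$ and $E\in\mathcal F_k$. Let $G$ be a bounded function of $U|_{[k',k'']}$ that is $\Lambda$-Lipschitz in the uniform norm. Then*
$$|\mathrm{Cov}_{\nu_{a,b}}(\mathbf 1_E,G)|\le C\Lambda e^{-\varepsilon(k'-k)}.$$

Stability allows us to apply this to the indicator of a further constraint.

**Proposition 2.** *Let $k\ge0$ be an integer, $E\in\mathcal F_k$ and $k\le L\le L'$. Then*
$$|\nu_{k,L'}(E)-\nu_{k,L}(E)|\le Ce^{-\varepsilon(L-k)/2}.\tag{6}$$
*If $\|g\|_0<\infty$, then also*
$$|R_{L'}(E,g)-R_L(E,g)|\le e^{C(1+\|g\|_0)^2}\|g\|_k+Ce^{2k-\varepsilon(L-k)/2}.$$

*Proof.* By summing a geometric series, it suffices to prove (6) for $L'\le L+1$. For $0<\eta\le1$, let
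$$G=\mathbf 1\{U\le0\text{ on }[L,L']\},\qquad G_\eta=\Big(1-\eta^{-1}\big(\max_{[L,L']}U\big)_+\Big)_+.$$
Then
$$\nu_{k,L'}(E)-\nu_{k,L}(E)=\frac{\mathrm{Cov}_{\nu_{k,L}}(\mathbf 1_E,G)}{\nu_{k,L}(G)}.$$
The denominator equals $q(L'-k)/q(L-k)$, which is at least $c$ by Proposition 1.

We have $G\le G_\eta$. Raising the barrier by $\eta$ on $(L,L']$ and applying Lemma 2(a) gives $\nu_{k,L}(G_\eta-G)\le C\eta$. By Lemma 3, the covariance is therefore at most $C\eta+C\eta^{-1}e^{-\varepsilon(L-k)}$ in absolute value. The choice $\eta=e^{-\varepsilon(L-k)/2}$ proves (6).

For the second claim, let $g^-,g^\circ,g^+$ agree with $g$ on $[0,k)$ and equal $-|g|,0,|g|$, respectively, on $[k,\infty)$. Both $g$ and $g^\circ$ lie between $g^-$ and $g^+$. By Lemma 2(a),
$$|R_L(E,g)-R_L(E,g^\circ)|\le\frac{Z_L(g^+)-Z_L(g^-)}{q(L)}\le\frac{Z_L(g^+)}{q(L)}\log\frac{Z_L(g^+)}{Z_L(g^-)}\le e^{C(1+\|g\|_0)^2}\|g\|_k.$$
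The same bound holds at $L'$. Next,
$$R_L(E,g^\circ)=\frac{\nu_{k,L}(E\cap\{U\le g\text{ on }[0,k)\})}{\nu_{k,L}(U\le0\text{ on }[0,k))}.$$
Both events belong to $\mathcal F_k$, and the denominator is $q(L)/q(L-k)\ge ce^{-k}$. Applying (6) to the numerator and the denominator completes the proof. ∎

Let $L\to\infty$ and then $k\to\infty$ in Proposition 2. We find that if $\|g\|_0<\infty$, then $R_L(E,g)$ converges to a finite limit $R_\infty(E,g)$. For each fixed $k_0$, the convergence is uniform over $E\in\mathcal F_{k_0}$.

### 4.4 Proof of Theorem 1

Take $k=\lfloor\varepsilon L/10\rfloor$ in Proposition 2. For all $E\in\mathcal F_0$ and $x\in\mathbb R$, this gives
$$|R_L(E,g_x)-R_\infty(E,g_x)|\le e^{C(1+x^2)}e^{-H\varepsilon L/10}.$$
When $E=E_x$, the left side is also at most $Ce^{-cx^2}$, by (5). Take a geometric mean of the two bounds, with a sufficiently small weight on the first. For some $\kappa\in(0,H\varepsilon/10]$, we get
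$$|R_L(E_x,g_x)-R_\infty(E_x,g_x)|\le Ce^{-cx^2}e^{-\kappa L}.$$
The integral in (4) therefore equals $\mathcal I+O(T^{-\kappa})$, where $\mathcal I=\int R_\infty(E_x,g_x)\,dx$. The proof of Proposition 1 shows that $0<\mathcal I<\infty$. This proves the second formula of the theorem, with $c_H'=H\mu_H/\mathcal I$.

For the first formula, write $p(T)=R_L(E_1^c,g_1)\,q(L)$. Slepian's inequality gives $R_L(E_1^c,g_1)\ge\mathbb P(M[0,1]\le1)>0$. The claim follows with
$$c_H=\frac{H\mu_H\,R_\infty(E_1^c,g_1)}{\int_{\mathbb R}R_\infty(E_x,g_x)\,dx}.\tag{7}$$
∎

As a check, take $H=1/2$. The Markov property makes $R_\infty(E,g_x)$ proportional to $\mathbb E[\mathbf 1_E(x-B(1))_+]$. We have $\mathbb E[\mathbf 1_{E_1^c}(1-B(1))]=1$, while the integral is $\frac12\mathbb E(M[0,1]-B(1))^2=\frac12$. So (7) returns $c_{1/2}=\mu_{1/2}=\sqrt{2/\pi}$.

## A Related Work

**Stability of Gaussian optimizers.** Block et al. (2022, 2024) bound the probability that a Gaussian process has a near-minimizer far from its minimizer. Block and Shetty (2025) make this bound relative to the probability of each possible minimizer. The form of our Lemma 1 and the shift along the covariance come from their work, although our proof does not invoke their lemma.

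Belloni et al. (2024) give additive anti-concentration bounds for differences of Gaussian maxima. Cattaneo et al. (2025) study the law of the maximizer when the mean lies locally in the Cameron–Martin space. Our application needs multiplicative bounds for perturbations that may lie outside that space.

**Persistence and decay of correlations.** Continuity results for persistence exponents of stationary Gaussian processes, such as those of Dembo and Mukherjee (2015), control $\log q(L)$ up to $o(L)$. Theorem 1 requires an error of $o(1)$.

The proof of Lemma 3 uses the method of Helffer and Sjöstrand (1994) for convex potentials, with exponential weights in the manner of Combes and Thomas (1973). What we need in addition is an estimate that is uniform in the discretization and in the stiffness of the barrier. The spectral density of $U$ is known (Nuzman and Poor, 2000), and we rederive it for completeness.

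## B Proof of Lemma 2

By finite approximation, we may replace $J$ by a finite set $S$. In part (c), we take $S$ to contain the midpoints of the intervals $Q_i\subset[0,L]$.

Apply Lemma 1 to $I=S\cap I_j$, with $\rho^2=\min_{|u|\le1}r(u)>0$ and $w\le\mathbb E\max_{[0,1]}|U|$. For every $g\ge-A$ and every $j$, it gives
$$\lambda(S\cap I_j)\le C(1+A).\tag{8}$$

**(a)** Integrate $\nabla\log Z_S$ along the segment from $g$ to $g'$, and use (8).

**(b)** Linear regression of $U(u)$ on $U|_S$ extends (3) to every $u\in\mathbb R$:
$$m(u)=-\sum_{s\in S}r(u-s)\lambda_s.$$
Now (1) and (8) give $|m|\le C$. For $|u-v|\le1$, the Cauchy–Schwarz inequality and (1) give
$$|r(u-s)-r(v-s)|\le C\min\{|u-v|^H,e^{-h|u-s|}\}\le C|u-v|^{H/2}e^{-h|u-s|/2}.$$
Summing against $\lambda$ proves the Hölder bound.

In particular, the conditional mean of $B(t)=t^HU(\log t)$ is bounded by $C$ on $(0,1]$. By Fernique's theorem, $\mathbb E\exp(c\max_{[0,1]}B^2)<\infty$ for small $c$. Apply (2) to this convex functional and use Markov's inequality to obtain the tail bound.

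**(c)** Consider any $\tilde g:S\to[-1,1]$, and fix $u\in S$. Since $r\ge0$, the function
$$x\mapsto\mathbb P(U\le\tilde g\text{ on }S\mid U(u)=x)$$
is nonincreasing. It also vanishes for $x>1$. Reweighting a law by a nonincreasing function cannot raise its mean. So, for a standard normal variable $\xi$,
$$\sum_sr(u-s)\lambda_s=-\mathbb E[U(u)\mid U\le\tilde g\text{ on }S]\ge-\mathbb E[\xi\mid\xi\le1]=:c_0>0.$$
By (1) and (8), we can choose $\ell$ so that the terms with $|s-u|\ge\ell$ contribute at most $c_0/2$. Since $r\le1$, it follows that $\lambda(S\cap(u-\ell,u+\ell))\ge c_0/2$.

Apply this at the midpoint of each $Q_i\subset[0,L]$. Then integrate $\nabla\log Z_S$ along the segments from $0$ to $g$ and from $-g$ to $0$. ∎

## C Proof of Lemma 3

### C.1 The spectral density in a strip

For $\mathrm{Re}\,z>H$, the substitution $y=e^{-u}$ and the beta integral give
$$\int_0^\infty r(u)e^{-zu}du=\frac12\Big[\frac1{z+H}+\frac1{z-H}-\frac{\Gamma(2H+1)\Gamma(z-H)}{\Gamma(z+H+1)}\Big].$$
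By (1), this identity extends analytically to $\mathrm{Re}\,z>-h$. Add its values at $z$ and $-z$. The rational terms cancel, and the reflection formula yields, for $|\mathrm{Re}\,z|<h$,
$$\hat r(z):=\int_{\mathbb R}r(u)e^{-zu}du=\frac{\Gamma(2H+1)\sin(\pi H)}{\pi}\cos(\pi z)\,\Gamma(z-H)\,\Gamma(-z-H).$$

On the strip $|\mathrm{Re}\,z|\le h/2$, this function has no zeros or poles. Its logarithmic derivative is
$$-\pi\tan(\pi z)+\frac{\Gamma'}{\Gamma}(z-H)-\frac{\Gamma'}{\Gamma}(-z-H).$$
This is bounded on the strip, because $(\Gamma'/\Gamma)(z)=\log z+o(1)$ as $|\mathrm{Im}\,z|\to\infty$ with bounded real part.

Let $\sigma_\varepsilon(\omega)=\hat r(\varepsilon+i\omega)/(2\pi)$ and $\sigma=\sigma_0$. By Stirling's formula and the bound just proved, we can fix $\varepsilon\in(0,h/2]$ such that
$$\sigma(\omega)\asymp(1+|\omega|)^{-1-2H},\qquad|\sigma_\varepsilon(\omega)-\sigma(\omega)|\le\tfrac12\sigma(\omega)\quad\text{for all }\omega\in\mathbb R.\tag{9}$$
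Fourier inversion gives $e^{-\varepsilon u}r(u)=\int e^{i\omega u}\sigma_\varepsilon(\omega)\,d\omega$.

### C.2 A weighted inequality

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For a finite set $S\subset\mathbb R$, let
$$K=(r(u-v))_{u,v\in S},\qquad W=\mathrm{diag}(e^{-2\varepsilon u})_{u\in S},\qquad(\chi x)_u=\chi(u)x_u.$$

**Lemma 4.** *For all $x\in\mathbb R^S$, with $C$ independent of $S$,*
$$\max_{u\in S}e^{-2\varepsilon u}x_u^2+\langle\chi x,K^{-1}\chi x\rangle\le C\langle Wx,K^{-1}x\rangle.$$

*Proof.* Write $\|\psi\|_*^2=\int|\psi|^2/\sigma$. Suppose a real vector $z$ satisfies $z_u=\int e^{i\omega u}\psi(\omega)\,d\omega$ for $u\in S$. The Cauchy–Schwarz inequality gives $\langle z,a\rangle^2\le\|\psi\|_*^2\langle a,Ka\rangle$ for all $a\in\mathbb R^S$. Hence
$$\max_uz_u^2\le\|\psi\|_*^2,\qquad\langle z,K^{-1}z\rangle\le\|\psi\|_*^2.\tag{10}$$

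Put $b_v=e^{-\varepsilon v}(K^{-1}x)_v$, $\hat b(\omega)=\sum_vb_ve^{-i\omega v}$ and $\psi=\sigma_\varepsilon\hat b$. Then
$$e^{-\varepsilon u}x_u=\sum_ve^{-\varepsilon(u-v)}r(u-v)b_v=\int e^{i\omega u}\psi(\omega)\,d\omega.$$
Multiply by $b_u$, sum over $u$, and use (9). This gives
$$\langle Wx,K^{-1}x\rangle=\int(\mathrm{Re}\,\sigma_\varepsilon)|\hat b|^2\ge\frac12\int\sigma|\hat b|^2\ge\frac29\|\psi\|_*^2.$$
Together with (10), this bounds the first term in the lemma.

For the second term, $\zeta(u)=\chi(u)e^{\varepsilon u}$ is a Schwartz function. Write $\zeta(u)=\int e^{i\omega u}\hat\zeta(\omega)\,d\omega$. Then $(\chi x)_u=\int e^{i\omega u}(\hat\zeta*\psi)(\omega)\,d\omega$. The weight $(1+|\omega|)^{H+1/2}$ is submultiplicative, so (9) and Minkowski's inequality give
$$\|\hat\zeta*\psi\|_*\le C\|\psi\|_*\int|\hat\zeta(\omega)|(1+|\omega|)^{H+1/2}d\omega\le C\|\psi\|_*.$$
A second application of (10) finishes the proof. ∎

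### C.3 The covariance bound

**Reduction to finite dimensions.** By stationarity, assume $k=0$. We make four approximations.

1. Approximate $E$ in $\nu_{a,b}$-measure by events that depend on finitely many coordinates $u\le0$.
2. Evaluate $G$ on piecewise linear interpolations of $U|_{[k',k'']}$. This preserves the Lipschitz constant, and the values converge boundedly.
3. Impose the constraint $U\le0$ on finite subsets of $[a,b]$.
4. Replace each constraint $U(u)\le0$ by the weight $e^{-Nv(U(u))}$. Here $v$ is smooth and convex, has bounded second derivative, vanishes on $(-\infty,0]$ and is positive elsewhere. The resulting laws converge in total variation as $N\to\infty$.

It therefore suffices to prove the bound, with a constant depending only on $H$, for a probability measure $e^{-\Phi(x)}dx$ on $\mathbb R^S$ with
$$\Phi(x)=\tfrac12\langle x,K^{-1}x\rangle+\sum_{u\in S}V_u(x_u)+\text{const}.$$
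Each $V_u$ is smooth and convex, with bounded second derivative. Expectations below refer to this measure.

**Integration by parts.** For a smooth compactly supported vector field $Y$, let $\nabla^*Y=\langle\nabla\Phi,Y\rangle-\mathrm{div}\,Y$. Then $\mathbb E[G\,\nabla^*Y]=\mathbb E\langle\nabla G,Y\rangle$ and $\mathbb E\nabla^*Y=0$. Two integrations by parts give
$$\mathbb E[\nabla^*Y\,\nabla^*Y']=\mathbb E\Big[\sum_{u,v}\partial_uY_v\,\partial_vY'_u+\langle Y,\nabla^2\Phi\,Y'\rangle\Big].\tag{11}$$
Let $Y=\nabla\varphi$ with $\varphi\in C_c^\infty$. Its Jacobian is symmetric, so
$$\mathcal E(Y):=\mathbb E[\nabla^*(WY)\,\nabla^*Y]=\mathbb E\Big[\sum_ue^{-2\varepsilon u}\big(|\nabla Y_u|^2+V_u''Y_u^2\big)+\langle WY,K^{-1}Y\rangle\Big].$$
Every term on the right is nonnegative, by convexity and Lemma 4. Since $\chi(u)^2\le Ce^{-2\varepsilon u}$, identity (11) and Lemma 4 also give
$$\mathbb E(\nabla^*(\chi Y))^2\le\mathbb E\Big[\sum_u\chi(u)^2\big(|\nabla Y_u|^2+V_u''Y_u^2\big)+\langle\chi Y,K^{-1}\chi Y\rangle\Big]\le C\mathcal E(Y).\tag{12}$$

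**Bounding the energy.** The functions $\nabla^*\nabla\varphi$, with $\varphi\in C_c^\infty$, are dense among the mean-zero functions in $L^2(e^{-\Phi})$. This standard fact is proved, for example, by Cordero-Erausquin et al. (2004). Choose $Y^n=\nabla\varphi_n$ such that $\nabla^*Y^n\to G-\mathbb EG$ in $L^2$.

The Hessian of $\Phi$ lies between two positive multiples of the identity. So (11) shows first that $Y^n$ and its Jacobian are bounded in $L^2$, and then that $\nabla^*(WY^n)$ is bounded in $L^2$. These bounds may depend on $S$ and $\Phi$. We use them only to conclude that, as $n\to\infty$,
$$\mathcal E(Y^n)=\mathbb E[G\,\nabla^*(WY^n)]+o(1)=\mathbb E\langle\nabla G,WY^n\rangle+o(1).$$
We have $\partial_uG=0$ for $u<k'$, and $\sum_u|\partial_uG|\le\Lambda$ almost everywhere. By Lemma 4,
$$|\mathbb E\langle\nabla G,WY^n\rangle|\le\Lambda e^{-\varepsilon k'}\,\mathbb E\max_ue^{-\varepsilon u}|Y^n_u|\le C\Lambda e^{-\varepsilon k'}\mathcal E(Y^n)^{1/2}.$$
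Therefore $\limsup_n\mathcal E(Y^n)^{1/2}\le C\Lambda e^{-\varepsilon k'}$.

**Conclusion.** The field $Y^n-\chi Y^n$ has nonzero components only at coordinates $u>0$, and $\mathbf 1_E$ does not depend on those coordinates. Integrating by parts in them gives $\mathbb E[\mathbf 1_E\nabla^*(Y^n-\chi Y^n)]=0$. By (12),
$$|\mathrm{Cov}(\mathbf 1_E,G)|=\lim_n\big|\mathbb E[\mathbf 1_E\nabla^*(\chi Y^n)]\big|\le C\Lambda e^{-\varepsilon k'}.$$
∎

## D Remaining Proofs

### D.1 Proof of Theorem 2

Let $A_f=\{B\le f\text{ on }[0,1]\}\in\mathcal F_0$. We first check that $\mathbb P(A_f)>0$. Since $f(0)>0$, continuity gives $\mathbb P(B\le f\text{ on }[0,a])>0$ for some $a\in(0,1)$. The same holds on $[a,1]$, by the remark after Lemma 2. Slepian's inequality combines the two.

**(a)** Let $g(u)=e^{-Hu}f(e^u)$. Then $p_f(T)/q(L)=R_L(A_f,g)$, which converges by Proposition 2. By Slepian's inequality and Lemma 2(a),
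$$R_L(A_f,g)\ge\mathbb P(A_f)\frac{Z_L(g)}{q(L)}\ge\mathbb P(A_f)\,e^{-C(1+\|g\|_0)^2}.$$
So the limit is positive, and Theorem 1 completes the proof.

**(b)** Write $f=f(0)\pm\phi$, with $\phi$ nonnegative and nondecreasing. By assumption, $\int_0^\infty e^{-Hu}\phi(e^u)\,du=\infty$. Put $g(u)=\min\{1,e^{-Hu}\phi(e^u)\}$. Truncating the terms of a divergent nonnegative series at $1$ preserves divergence, so $\sum_{i\ge0}\sup_{Q_i}g=\infty$.

For $v\ge u$, we have $g(v)\ge e^{-H(v-u)}g(u)$. Hence $\inf_{Q_{i+1}}g\ge e^{-4H\ell}\sup_{Q_i}g$, and $\sum_{i\ge0}\inf_{Q_i}g=\infty$. Lemma 2(c) now gives
$$Z_L(g)/q(L)\to\infty,\qquad Z_L(-g)/q(L)\to0.$$
If $f$ is nondecreasing, Slepian's inequality gives $p_f(T)\ge\mathbb P(A_f)Z_L(g)$. If $f$ is nonincreasing, Lemma 2(a) gives
$$p_f(T)\le Z_L(g_{f(0)}-g)\le e^{Cf(0)}Z_L(-g).$$
In both cases, Proposition 1 finishes the proof. ∎

### D.2 Proof of Theorem 3

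**(a)** With $g(u)=e^{-Hu}f(e^u)$, the conditional probability of $E\in\mathcal F_k$ is
$$\frac{R_L(E\cap A_f,g)}{R_L(A_f,g)}.$$
The numerator converges uniformly over $E\in\mathcal F_k$, and the denominator has a positive limit. The limiting laws on the spaces $C[0,e^k]$ are consistent, so they define a law on $C[0,\infty)$.

**(b)** Put $T=x^{-1/H}$ and $P_T=\{M[0,T]\le1\}$. By scaling, the law in question is that of
$$B_T(t)=T^{-H}B(Tt)=t^HU(L+\log t),\qquad0<t\le1,$$
given $P_T$, with $B_T(0)=0$.

*Tightness.* By Lemma 2(b), the conditional means $t^Hm(L+\log t)$ form an equicontinuous family on $[0,1]$. By (2), the expected modulus of continuity of the centered conditioned process is at most that of $B$ on $[0,1]$. Hence the laws are tight.

*Finite-dimensional distributions.* Let $G=\Psi(U(L-v_1),\dots,U(L-v_d))$, where $\Psi$ is bounded and Lipschitz and $v_1,\dots,v_d\ge0$. Fix an integer $j\ge0$, and for $L\ge j$ set
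$$E=\{M[0,e^j]\le1\},\qquad P_T^j=E\cap\{U\le0\text{ on }[j,L]\}\subset P_T.$$
Lemma 2(a) gives $\mathbb P(P_T^j\mid P_T)\ge1-Ce^{-Hj}$. Moreover,
$$\mathbb E[G\mid P_T^j]=\nu_{j,L}(G)+\frac{\mathrm{Cov}_{\nu_{j,L}}(\mathbf 1_E,G)}{\nu_{j,L}(E)}.$$
As $L\to\infty$, the covariance tends to zero by Lemma 3. The denominator is at least $\mathbb P(E)>0$ by Slepian's inequality.

A real stationary Gaussian process is reversible, so
$$\nu_{j,L}(G)=\nu_{0,L-j}\big(\Psi(U(v_1),\dots,U(v_d))\big).$$
By Proposition 2 with $g=0$, this converges to a limit that does not depend on $j$. Letting $j\to\infty$ shows that $\mathbb E[G\mid P_T]$ converges. ∎

### D.3 Proof of Corollary 1

**(a)** By scaling, $D(x)=p(x^{-1/H})$, which gives the first claim. By Prékopa's theorem, the functions $y\mapsto\log D(xy)-\log D(x)$ are concave on $(0,\infty)$. As $x\downarrow0$, they converge pointwise to $(1/H-1)\log y$. Their one-sided derivatives at $y=1$ therefore converge as well. That is, $xD'(x)/D(x)\to1/H-1$.

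**(b)** Let $L=\log n$, $S=\{\log1,\dots,\log n\}$ and $p_n=Z_S(0)$. For $j\ge0$, put
$$\Delta_j=\sup\{|U(u)-U(v)|:u\in I_j,\ |u-v|\le e^{-j}\}.$$
Dudley's entropy bound and (1) give $\mathbb E\Delta_j\le C\sqrt{j+1}\,e^{-Hj}$. Since $\Delta_j$ is a seminorm of the path, (2) and Lemma 2(b) give
$$\mathbb E[\Delta_j\mid U\le0\text{ on }S]\le Ce^{-Hj/2}.$$
By Markov's inequality, with conditional probability at least $1-Ce^{-Hk/4}$, we have $\Delta_j\le e^{-Hj/4}$ for all $j\ge k$. Every $u\in I_j\cap[0,L]$ lies within $e^{-j}$ of the point $\log\lceil e^u\rceil\in S$. So on this event, $U\le e^{-Hj/4}$ on $I_j\cap[0,L]$ for all $j\ge k$.

Now use Lemma 2(a), on the index set $(S\cap[0,k))\cup[k,L]$, to lower this barrier to zero. For all sufficiently large $k$ and all $L\ge k$, we obtain
$$a_{k,L}\le\frac{p_n}{q(L)}\le(1+Ce^{-Hk/4})\,a_{k,L},\qquad a_{k,L}=\frac{\nu_{k,L}(U\le0\text{ on }S\cap[0,k))}{\nu_{k,L}(U\le0\text{ on }[0,k))}.$$
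The set $S\cap[0,k)$ does not depend on $n$ once $L\ge k$, and the denominator of $a_{k,L}$ is at least $ce^{-k}$. By (6), $a_{k,L}$ converges to a limit in $[1,\infty)$ as $L\to\infty$. Letting $k\to\infty$ shows that $p_n/q(\log n)$ has a finite positive limit. Theorem 1 completes the proof. ∎
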